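# Doubly Exponential Complexity of Regularized Dual Gradient and Gradient-Push Algorithms over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed regularized dual gradient algorithm of Gu, Wu and Li is an instance of the gradient-push method of Nedić and Olshevsky. The $\mathcal O(\ln T/T)$ guarantees of both methods contain an unspecified bound on the iterates, while their explicit network constants are singly exponential in the number $m$ of agents. We show that the true complexity is doubly exponential. Over $B$-strongly connected graph sequences, the worst-case size of the multipliers and the worst-case convergence time both equal $\exp(m^{(1+o(1))mB})$. The lower bound needs no special objective: it holds for every moderately conditioned instance whose local optima differ, from every starting point. We also give a fixed digraph of out-degree three on which averaging takes $\mathcal O(m)$ rounds, but gradient-push takes $\exp(\Omega(2^m/m^2))$ rounds. Linear corrections such as gradient tracking and momentum do not prevent the growth of the iterates. A local cap on the stepsize does: it makes the multiplier bound independent of the network and the convergence time at most singly exponential.

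**Keywords:** Convex optimization; Distributed algorithm; Dual decomposition; Push-sum; Lower bound.

## 1. Introduction

Many allocation problems over multi-agent networks are solved by pricing the constraints that couple the agents. The analysis of such methods usually needs bounded prices. One way to obtain them is to project onto a compact set containing the dual solutions [5, 6], but this set is hard to construct. Another is to regularize the Lagrangian [7].

Gu, Wu and Li [1] combined regularization with the push-sum protocol [4, 2], which works over time-varying directed graphs when each agent knows its out-degree. Their algorithm is gradient-push [3] applied to the regularized dual. Following [3], they prove that the multipliers are bounded by some constant $D$, and they state their rates in terms of $D$. Neither paper estimates this bound. It is therefore unclear whether regularization keeps the multipliers small, and how many rounds either algorithm needs.

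The known results on network dependence do not answer these questions. Stochastic gradient-push is asymptotically independent of the network [8]. With doubly stochastic weights, the transient time is polynomial in the network size and the inverse spectral gap [9]. On directed graphs, known bounds involve the reciprocal of the smallest push-sum weight, which can be singly exponential [2, 10]. Analyses of constant stepsizes and of stability restrict the stepsize in terms of the network [11, 12]. The lower bounds of [13] concern the speedup of a different method, Push-Pull. To our knowledge, no doubly exponential lower bound has been given for any of these algorithms.

The contributions of this paper are as follows.

1. We determine the worst-case multiplier size and convergence time, including the leading constant in the top exponent (Theorems 1 and 2, Corollary 1). No non-increasing, non-summable stepsize rule chosen independently of the network avoids doubly exponential multipliers.
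2. We show that gradient-push needs doubly exponential time even on a fixed, sparse, rapidly mixing digraph (Theorem 3).
3. We show that the growth survives arbitrary linear corrections based on past gradients (Theorem 4).

The starting point is familiar. Gradient steps that are too long cause transient growth, as in the bounds of Bach and Moulines [14], and the effective step of an agent is the stepsize divided by its push-sum weight (compare [11, 12]). The difficulty is that the growing iterates alternate in sign. Mixing could cancel them, and their net effect on the network average could vanish. We give three different arguments that exclude such cancellation.

Section 2 states the problem and assumptions. Section 3 gives the algorithm and the main results, which are proved in Section 4. Section 5 evaluates the bounds on an example, and Section 6 concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $a_+=\max\{a,0\}$.

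## 2. Distributed optimization problem with equality constraints

### 2.1. Constrained multi-agent optimization

The problem studied in [1] is
$$
\min_{x_i\in X_i}\ F(x):=\sum_{i=1}^m f_i(x_i)\qquad\text{s.t.}\qquad g(x):=\sum_{i=1}^m(A_ix_i-b_i)=0\in\mathbb R^p. \tag{1}
$$
Here $f_i$ is finite and $\tau_i$-strongly convex, and $X_i$ is nonempty, convex and compact. Given $\gamma_i>0$, the negative regularized dual function of agent $i$ is
$$
h_i(\lambda)=\frac{\gamma_i}{2}\|\lambda\|^2-\min_{x_i\in X_i}\{f_i(x_i)+\lambda^\top(A_ix_i-b_i)\}. \tag{2}
$$
Let $x_i(\lambda)$ be the minimizer in (2). The function $h_i$ is $\gamma_i$-strongly convex. Its gradient $\gamma_i\lambda-(A_ix_i(\lambda)-b_i)$ is Lipschitz with constant $\gamma_i+\|A_i\|^2/\tau_i$. The regularized dual problem is
$$
\min_{\lambda\in\mathbb R^p}\ \bar h(\lambda):=\frac1m\sum_{i=1}^m h_i(\lambda), \tag{3}
$$
and we denote its solution by $\lambda^*$. With $\gamma=\sum_i\gamma_i$, optimality means $g(x(\lambda^*))=\gamma\lambda^*$.

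### 2.2. Related assumptions

We work with (3) in the following generality, which covers both (2) and the smooth setting of [3].

**Assumption 1.** Each $h_i$ is $\mu$-strongly convex, and $\nabla h_i$ is Lipschitz with constant $L_i\le L$.

Let $\chi=L/\mu$, and let $\bar\mu\in[\mu,L]$ be a strong convexity modulus of $\bar h$. For (2) one can take $\bar\mu=\gamma/m$. Let $c_i$ be the minimizer of $h_i$, and put
$$\zeta=\max_{i,j}\|c_i-c_j\|.$$
If $\zeta=0$, every agent can solve (3) alone.

In round $t=0,1,\dots$ the agents communicate over a digraph with all self-loops. Let $d_j[t]$ be the out-degree of $j$, counting its self-loop. Set $W_{ij}[t]=1/d_j[t]$ if $j$ sends to $i$, and $W_{ij}[t]=0$ otherwise.

**Assumption 2.** For every $k\ge0$, the union of the graphs of rounds $kB,\dots,(k+1)B-1$ is strongly connected.

## 3. Algorithm and main results

### 3.1. The regularized dual gradient algorithm

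**Algorithm 1.** Start from arbitrary $\theta_i[0]\in\mathbb R^p$ and $\rho_i[0]=1$. With stepsizes $\beta[t]>0$, agent $i$ computes in round $t$
$$
\begin{aligned}
u_i[t+1]&=\sum_jW_{ij}[t]\theta_j[t],\qquad \rho_i[t+1]=\sum_jW_{ij}[t]\rho_j[t],\\
\lambda_i[t+1]&=u_i[t+1]/\rho_i[t+1],\\
\theta_i[t+1]&=u_i[t+1]-\beta[t+1]\nabla h_i(\lambda_i[t+1]).
\end{aligned}
$$

This is gradient-push. For the functions (2), with $x_i[t]=x_i(\lambda_i[t])$, it is the algorithm of [1]. Both [1] and [3] prescribe $\beta[t]=q/t$ with $q\bar\mu\ge4$.

In the **capped variant**, agent $i$ replaces $\beta[t]$ by $\min\{\beta[t],\rho_i[t]/L_i\}$. This imposes the usual stability condition for a gradient step locally, and it needs no extra communication.

Throughout, we write
$$
\Theta[t]=\sum_i\theta_i[t],\qquad R=\max_i\max\Big\{\|\theta_i[0]-\lambda^*\|,\ \frac{\|\nabla h_i(\lambda^*)\|}{\mu}\Big\}.
$$
Column stochasticity gives $\sum_i\rho_i[t]=m$ and $\sum_iu_i[t+1]=\Theta[t]$.

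### 3.2. Statement of main results

The first theorem makes the bound on the dual variables explicit.

**Theorem 1 (Upper bounds).** *Let Assumptions 1 and 2 hold, and let $\beta[t]=q/t$ with $q\bar\mu\ge2$. Put $C=50(qL)^2m^3B^2m^{3mB}$. Then, for all $i$ and $t\ge1$,*
$$
\|\lambda_i[t]-\lambda^*\|\le D,\qquad \|\lambda_i[t+1]-\lambda^*\|\le \frac{CD}{t},
$$
*where $D=R\exp(2qLm^{mB})$ for Algorithm 1, and $D=R$ for the capped variant.*

**Remark 1.** For problem (1), Theorem 1 gives $g(x[t])\to\gamma\lambda^*$, and the weighted averages of [1] have the same limit. This limit is generally nonzero, so the vanishing constraint violation asserted in [1, Theorem 3] does not hold for fixed $\gamma$. For example, minimizing $x^2/2$ on $[-2,2]$ subject to $x=1$ gives the limit $x=1/(1+\gamma)$. We measure convergence to the algorithm's own limit $\lambda^*$, so our lower bounds do not rely on this bias.

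For $m\ge20$, define
$$
d=\Big\lceil\frac m{\ln m}\Big\rceil,\qquad N=\frac{(d/4)^{(m-d-3)B}}{100\,m^2}. \tag{4}
$$
Then $N=m^{(1-o(1))mB}$ as $m\to\infty$, uniformly in $B$.

**Theorem 2 (Lower bound for every instance).** *Let $m\ge20$. Take any functions satisfying Assumption 1 with $\zeta>0$ and $\chi\le N$, and any initial values.*

*(a) Let $T\ge2mB\ln m$ be an integer such that $\mu\beta[t]\ge\chi/N$ for all $t\le T+1$. Then there is a graph sequence satisfying Assumption 2, complete from round $T+1$ on, for which Algorithm 1 has*
$$
\min_i\|\lambda_i[t]-\lambda^*\|\ge\zeta e^{T/2}\qquad\text{at }t=T+1\text{ or }t=T+2 .
$$

*(b) Let $\beta[t]=q/t$ with $qL\ge1$, and suppose $N\ge4\chi^2mB\ln m$. Then (a) applies with $T=\lfloor qLN/\chi^2\rfloor-1$, and on that graph sequence*
$$
\min_i\|\lambda_i[t]-\lambda^*\|\ge\zeta e^{T/4}\qquad\text{whenever}\qquad T+2\le t\le T\exp\Big(\frac N{16\chi^2}\Big). \tag{5}
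$$

The graph sequence depends on the instance. Since the algorithm is deterministic, the sequence can be fixed before the run.

Let $D^*$ be the supremum of $\|\lambda_i[t]-\lambda^*\|/R$ over agents, times and graph sequences satisfying Assumption 2. For $\varepsilon\in(0,1)$, let $T^*_\varepsilon$ be the supremum, over the same sequences, of the last time at which some agent has error above $\varepsilon R$.

**Corollary 1.** *Algorithm 1 has the following properties.*

*(a) Consider any family of instances with $m\to\infty$, $\beta[t]=q/t$, $q\bar\mu\ge2$, and $\chi$, $qL$, $R/\zeta$ bounded. For fixed $\varepsilon$,*
$$
\ln\ln D^*=(1+o(1))\,mB\ln m,\qquad \ln\ln T^*_\varepsilon=(1+o(1))\,mB\ln m .
$$

*(b) Fix $\mu,L,B$, a number $a>1$, and any non-increasing stepsizes with $\sum_t\beta[t]=\infty$. For infinitely many $m$, every instance with $\zeta>0$ reaches error $\zeta\exp(m^{mB/a})$ on some graph sequence satisfying Assumption 2.*

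*(c) In problem (1), suppose that the range of $g$ on $\prod_iX_i$ contains the ball of radius $r>0$ about the origin. Let $\Delta=\max F-\min F$ on that set. In the setting of Theorem 2(b), if $\zeta e^{T/4}\ge3\Delta/r$, then $\|g(x[t])\|\ge r/2$ throughout the range (5), although $\lim_t\|g(x[t])\|\le\gamma\Delta/r$.*

**Remark 2.** In problem (1), the growth is caused by the regularization itself. If all $\gamma_i=0$ and $\|A_ix_i-b_i\|\le G_i$ on $X_i$, then
$$\sum_i\|\theta_i[t]\|\le\sum_i\|\theta_i[0]\|+q(1+\ln t)\sum_iG_i.$$
Since $\rho_i[t]\ge m^{-mB}$, the unregularized multipliers remain singly exponential throughout the range (5).

Neither time variation nor slow mixing is needed for doubly exponential time. Let $\mathcal G_m$ be the fixed digraph with out-neighborhoods
$$
\mathcal N_1^{out}=\{1,2,3\},\qquad \mathcal N_j^{out}=\{1,j,j+1\}\quad(2\le j<m),\qquad \mathcal N_m^{out}=\{1,2,m\}.
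$$
By Lemma 2 below, push-sum averaging on $\mathcal G_m$ reaches relative accuracy $\varepsilon$ in $\mathcal O(m+\ln(1/\varepsilon))$ rounds.

**Theorem 3 (A fixed digraph).** *Let $p=1$ and $h_j(\lambda)=\mu\lambda^2/2$, except that $h_m(\lambda)=75\mu\lambda^2$ for $\lambda<0$. Let $\theta_m[0]=1$ and $\theta_j[0]=0$ for $j<m$. Thus $\lambda^*=0$, $R=1$ and $\chi=150$.*

*For all sufficiently large $m$ and every $q\ge4/\mu$, there is $t_1\ge q\mu2^m/(40m)$ such that Algorithm 1 on $\mathcal G_m$, with $\beta[t]=q/t$, satisfies*
$$
\lambda_1[t+1]\ge e^{t_1/2}\qquad\text{whenever}\qquad t_1\le t\le t_1\exp\Big(\frac{2^m}{32000\,m^2}\Big).
$$

This instance belongs to the class of [3]. It has the form (2) if one allows the unbounded local set $X_m=[0,\infty)$.

Finally, consider scalar methods with the same weights $\rho_i[t]$, with $\lambda_i[t]=u_i[t]/\rho_i[t]$ and $u[1]=\rho[1]$, and with
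$$
u[t+1]=w[t]-\beta[t]S[t]\,\nabla[t]+\sum_{s<t}M[t,s]\,\nabla[s],\qquad t\ge1. \tag{6}
$$
Here $\nabla[t]=(h_i'(\lambda_i[t]))_{i\le m}$ and $S[t]\in\{I,W[t]\}$. The vectors $w[t]$ and matrices $M[t,s]$ are arbitrary, but no coefficient may depend on the objective. Unrolling the recursions puts gradient-push, its heavy-ball version, Push-DIGing [15] and ExtraPush [16] in this form, when all agents start at $1$. For the last two, shift time by taking $W[0]=I$.

**Theorem 4 (Linear corrections).** *Fix any graph sequence, a method (6), an agent $i$, an integer $T\ge1$ and $\varepsilon>0$. Let $h_j(\lambda)=a\lambda^2/2$ for all $j$. For every $a>0$ outside a set of Lebesgue measure at most $\varepsilon$,*
$$
\max_j|\lambda_j[T+1]|\ge\frac1{m^2}\prod_{t=1}^T\frac{\varepsilon\,\beta[t]}{4\,d_i[t]\,\rho_i[t]}. \tag{7}
$$
*In particular, on $\mathcal G_m$ with $\beta[t]\ge q/t$ and fixed $q,\varepsilon$, the iterates reach $\exp(\Omega(2^m/m))$ for all $a$ outside such a set.*

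## 4. Proof of main results

We use the following known estimate.

**Lemma 1** ([2, Lemma 1 and Corollary 2]). *Let Assumption 2 hold, and put $\eta=(1-m^{-mB})^{1/(mB)}$. Then $\rho_i[t]\ge m^{-mB}$. If the last step of Algorithm 1 is replaced by $\theta_i[t]=u_i[t]+e_i[t]$, then for every $z\in\mathbb R^p$ and $t\ge1$,*
$$
\Big\|\lambda_i[t+1]-\frac{\Theta[t]}m\Big\|\le8m^{mB}\Big(\eta^t\sum_j\|\theta_j[0]-z\|+\sum_{s=1}^t\eta^{t-s}\sum_j\|e_j[s]\|\Big).
$$

The statement in [2] is scalar, with $z=0$. The form above follows by subtracting $\rho_j[t]z$ from $\theta_j[t]$ and projecting onto unit vectors.

**Proof of Theorem 1.** Put $y_i[t]=\theta_i[t]/\rho_i[t]$. As observed in [1, 3], $\lambda_i[t+1]$ is a convex combination of the $y_j[t]$, with coefficients $W_{ij}[t]\rho_j[t]/\rho_i[t+1]$.

For $t\ge1$ we have $y_i=\lambda_i-s\nabla h_i(\lambda_i)$, where $s$ is the agent's stepsize divided by $\rho_i[t]$. The map $I-s\nabla h_i$ has Lipschitz constant $\max\{1-s\mu,sL_i-1\}$. Hence, if $\|\lambda_i-\lambda^*\|\le E$ and $E\ge R$,
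$$
\|y_i-\lambda^*\|\le\max\{1-s\mu,sL_i-1\}E+s\mu R\le\max\{1,2sL_i-1\}E .
$$
In the capped variant the last factor is $1$. In Algorithm 1 it is at most $\max\{1,x/t\}$, where $x=2qLm^{mB}$, and
$$\prod_{t\ge1}\max\{1,x/t\}=\frac{x^{\lfloor x\rfloor}}{\lfloor x\rfloor!}\le e^x.$$
This proves the first bound.

All evaluated gradients therefore have norm at most $2LD$. We have $t\eta^t\le(1-\eta)^{-1}\le mBm^{mB}$, and $t/s\le t-s+1$ for $1\le s\le t$. Lemma 1 with $z=\lambda^*$ thus gives
$$
\|\lambda_i[t+1]-\Theta[t]/m\|\le C_1D/t,\qquad C_1=24qLm^3B^2m^{3mB}.
$$

Let $E[t]=\|\Theta[t]/m-\lambda^*\|$, which is at most $D$, and let $t_0=\lceil qLm^{mB}\rceil$. For $t\ge t_0$ the cap is inactive and $\beta[t+1]\le1/L$. Comparing the update of $\Theta/m$ with a gradient step for $\bar h$ yields
$$
E[t+1]\le\Big(1-\frac2{t+1}\Big)E[t]+\frac{qLC_1D}{t(t+1)} .
$$
Multiplying by $t(t+1)$ and summing gives $E[t]\le(t_0+qLC_1)D/t$. This also holds for $t<t_0$, because $E[t]\le D$. Since $t_0+qLC_1+C_1\le C$, the second bound follows. ∎

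**Proof of Theorem 2.** The algorithm commutes with translations, under which $\theta_i$ becomes $\theta_i-\rho_ic$. We may therefore assume that one local minimizer is $0$. Then $\|c_i\|\le\zeta$, $\|\lambda^*\|\le\chi\zeta$, and
$$
\mu\|\lambda-c_i\|\le\|\nabla h_i(\lambda)\|\le L(\|\lambda\|+\zeta). \tag{8}
$$
Put
$$
n=m-d-3,\qquad t_0=nB,\qquad \sigma=m(4/d)^{nB},\qquad K=100m\chi .
$$
Then $K\sigma=\chi/N\le1$, and $\mu\beta[t]\ge K\sigma$ for $t\le T+1$.

*Step 1: keeping three agents light.* Divide the agents into a hub of $d$ agents, a chain of $n$ agents, and a triple $\mathcal C$. Choose $\mathcal C$ to contain two agents whose minimizers are at distance $\zeta$. In rounds $t<T$ we use graphs with the following links, besides self-loops.

- The hub is complete.
- When $B$ divides $t$, one hub agent sends to the first chain agent, and each chain agent sends to its successor. The last chain agent sends to two or three members of $\mathcal C$, specified below.
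- Links inside $\mathcal C$ are specified below.
- Each agent outside the hub also sends to enough hub agents to make its out-degree exactly $d$.

An agent outside the hub has at most four out-neighbors outside it, and $d\ge5$. So every such agent sends to the hub. In rounds divisible by $B$, our choices will make all of $\mathcal C$ reachable from the chain, so these graphs are strongly connected. All graphs from round $T$ on will also be strongly connected. Thus Assumption 2 holds.

View $\rho[t]/m$ as the distribution of a random walk. After entering the chain from the hub, the walk needs at least $nB$ further rounds to reach $\mathcal C$. In each round it remains outside the hub with probability at most $4/d$. Therefore, whatever choices are made below,
$$
\sum_{i\in\mathcal C}\rho_i[t]\le\sigma\qquad(t_0\le t\le T). \tag{9}
$$

*Step 2: creating a disagreement.* In rounds $t<t_0$, make $\mathcal C$ complete, and let the last chain agent send to all three members when $B$ divides $t$. The three members have the same in-neighbors. Hence they have the same multiplier $\lambda$ at time $t_0$.

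One of them satisfies $\|\lambda-c_i\|\ge\zeta/2$. Since $\theta_i=\rho_i\lambda-\beta\nabla h_i(\lambda)$, relations (8) and (9) give
$$
\|\theta_i[t_0]\|\ge(K-1)\sigma\|\lambda-c_i\|-\sigma\zeta\ge K\sigma\zeta/4 .
$$
Writing $M[t]=\max_{i\in\mathcal C}\|\theta_i[t]\|$, we have $M[t_0]\ge K\sigma\zeta/4$.

*Step 3: amplification.* Let $t_0\le t<T$, and suppose $M[t]\ge K\sigma\zeta/4$. Write $\mathcal C=\{i,j,k\}$, with $i$ attaining $M[t]$. For $J\subseteq\mathcal C$, let $\theta_J$ and $\rho_J$ denote sums over $J$ at time $t$. The identity
$$
\theta_i=\theta_{\{i,j\}}+\theta_{\{i,k\}}-\theta_{\{i,j,k\}}
$$
shows that one of these three sets $J$ has $\|\theta_J\|\ge M[t]/3$.

In round $t$, make $J$ the in-neighborhood of $i$, and use no other links between members of $\mathcal C$. Let the last chain agent send to $j$ and $k$ if $B$ divides $t$. All members of $J$ have the same out-degree, so
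$$
\|\lambda_i[t+1]\|=\frac{\|\theta_J\|}{\rho_J}\ge\frac{M[t]}{3\sigma}\ge2\zeta. \tag{10}
$$
By (8) and (9),
$$
\|\theta_i[t+1]\|\ge(K/2-1)\sigma\|\lambda_i[t+1]\|\ge eM[t].
$$
Since $\sigma e^{-t_0}\ge m^{-mB}\ge e^{-T/2}$, induction gives
$$
M:=M[T]\ge e^{T-t_0}K\sigma\zeta/4\ge25m\chi\zeta e^{T/2}. \tag{11}
$$

*Step 4: transfer to the average.* If $\|\Theta[T]\|\ge M$, put $T'=T$.

Otherwise choose $i$ and $J$ at time $T$ as in Step 3. In round $T$, let every agent send to all agents other than $i$, and let exactly the members of $J$ send to $i$. The out-degrees are $m$ on $J$ and $m-1$ elsewhere. Then (10) holds for $i$, while every $l\ne i$ has
$$
\lambda_l[T+1]=\frac{\Theta[T]-\theta_J/m}{m-\rho_J/m},\qquad\text{so}\qquad \|\lambda_l[T+1]\|\le\frac{2M}{m-1}.
$$
Write $\beta=\beta[T+1]$. Using (8), $\sigma\zeta/M\le4/K$ and $\chi\sigma\le1/(100m)$, we obtain
$$
\begin{aligned}
\|\Theta[T+1]\|&\ge\beta\mu\Big(\frac M{3\sigma}-\zeta\Big)-\beta L(2M+m\zeta)-M\\
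&\ge\frac{\beta\mu M}{\sigma}\Big(\frac13-\frac4K-2\chi\sigma-\frac{4m\chi}K\Big)-M
\ \ge\ \Big(\frac K4-1\Big)M\ \ge\ M .
\end{aligned}
$$
In this case put $T'=T+1$.

Use the complete graph from round $T'$ on. At time $T'+1$ all multipliers equal $\Theta[T']/m$. Now (11) and $\|\lambda^*\|\le\chi\zeta$ prove (a).

*Step 5: slow recovery.* Under the hypotheses of (b),
$$
\frac{\mu q}{T+1}\ge\frac\chi N,\qquad T\ge\frac{qLN}{2\chi^2}\ge2qL\,mB\ln m .
$$
Thus (a) applies, and $L\beta[t]\le1/2$ for $t>T$. For $t\ge T'+1$, the common multiplier obeys $\lambda[t+1]=\lambda[t]-\beta[t]\nabla\bar h(\lambda[t])$. Each such step retains at least the fraction $1-qL/t\ge e^{-2qL/t}$ of the error. Hence
$$
\|\lambda[t]-\lambda^*\|\ge\zeta e^{T/2}(T/t)^{2qL}\qquad(t\ge T+2).
$$
Since $T/(8qL)\ge N/(16\chi^2)$, this gives (5). ∎

**Proof of Corollary 1.** (a) Theorem 1 gives $D^*\le\exp(2qLm^{mB})$ and $T_\varepsilon^*\le1+C\exp(2qLm^{mB})/\varepsilon$. For large $m$, Theorem 2(b) applies and $\zeta e^{T/4}>R$. It gives the matching lower bounds, because $N=m^{(1-o(1))mB}$.

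(b) Choose $a'\in(1,a)$. Since the stepsizes are not summable, $\beta[T+1]\ge(T+1)^{-a'}$ for infinitely many $T$. For each such $T$, take the least $m\ge20$ with $N\ge\chi(T+1)^{a'}/\mu$. These values of $m$ tend to infinity, and minimality gives $T\ge m^{(1/a'-o(1))mB}$. By monotonicity of the stepsizes, Theorem 2(a) applies when $T$ is large, and then $T/2\ge m^{mB/a}$.

(c) For $\lambda\ne0$, compare $x(\lambda)$ with a point $x'$ satisfying $g(x')=-r\lambda/\|\lambda\|$. This gives
$$\lambda^\top g(x(\lambda))\le\Delta-r\|\lambda\|.$$
Hence $\|g(x(\lambda))\|\ge r-\Delta/\|\lambda\|$. Also $\|\lambda^*\|\le\Delta/r$, because $g(x(\lambda^*))=\gamma\lambda^*$. In the range (5), the agents have a common multiplier of norm at least $2\Delta/r$. Both claims follow. ∎

For Theorem 3 we need some properties of $\mathcal G_m$. Its matrix acts by
$$
3(Wz)_1=\sum_jz_j,\quad 3(Wz)_2=z_1+z_2+z_m,\quad 3(Wz)_3=z_1+z_2+z_3,\quad 3(Wz)_j=z_{j-1}+z_j\ \ (j\ge4). \tag{12}
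$$

**Lemma 2.** *Let $m\ge6$, and let $\pi=W\pi$ with $\sum_j\pi_j=m$.*

*(a) If $\sum_jz_j=0$, then $\|Wz\|_1\le\frac23\|z\|_1$. In particular, $\|\rho[t]-\pi\|_1\le2m(2/3)^t$.*

*(b) $\pi_1,\pi_2,\pi_3\in[m/6,m/3]$, and $\pi_j=2^{3-j}\pi_3$ for $j\ge3$.*

*(c) For all $t$, $\ \rho_m[t]=\min_j\rho_j[t]\le8m2^{-m}+(2/3)^t$.*

**Proof.** For a zero-sum vector, the first coordinate of $Wz$ vanishes. The other rows of $W$ have column sums $2/3$. This gives (a), and (b) follows by solving (12).

Induction using (12) shows that $\rho_1$ is a largest weight, that $\rho_3\ge\dots\ge\rho_m$, and that $\rho_2\ge\rho_m$. A second induction gives $\rho_j[t]\le m2^{3-j}+(2/3)^t$ for $j\ge3$, the case $j=3$ being trivial. This proves (c). ∎

The unequal curvatures of $h_m$ make the positive swings of $\theta_m$ larger than the negative ones. The next proof shows that their net contribution stays in the network.

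**Proof of Theorem 3.** Put $\kappa=q\mu\ge4$ and $s_j[t]=\kappa/(t\rho_j[t])$. The update is $\theta_j=(1-s_j)u_j$, except that $\theta_m=(1-150s_m)u_m$ when $u_m<0$. By Lemma 2(c), $s_j\le s_m$. All $o(1)$ terms below refer to $m\to\infty$ and are uniform in $\kappa$, $j$ and $t$.

Let $t_1$ be the largest even integer such that $s_m[t]\ge2$ for $1\le t\le t_1$. Since $t(2/3)^t\le1\le\kappa/4$, Lemma 2(c) gives
$$
t_1\ge\frac{\kappa2^m}{32m}-2\ge\frac{\kappa2^m}{40m}.
$$

*Step 1: growth.* Write $v[t]=\theta_m[t]$. We claim that, at even times $t\le t_1$,
$$
v[t]>0,\qquad \sum_{j<m}|\theta_j[t]|\le v[t]/12. \tag{13}
$$
This holds at $t=0$. Suppose it holds at an even $t\le t_1-2$. Put $v=v[t]$, $a=s_m[t+1]-1\ge1$ and $a'=s_m[t+2]-1\ge1$.

We have $|1-s_j[t+1]|\le a$ for all $j$, and $u_m[t+1]\ge11v/36$. Therefore
$$
v[t+1]\le-\tfrac{11}{36}av,\qquad |\theta_{m-1}[t+1]|\le\tfrac1{36}av,\qquad \|\theta[t+1]\|_1\le\tfrac{13}{12}av .
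$$
It follows that $u_m[t+2]\le-\frac5{54}av$, and then
$$
v[t+2]\ge150a'\cdot\tfrac5{54}av\ge13aa'v,\qquad \sum_{j<m}|\theta_j[t+2]|\le\tfrac{13}{12}aa'v .
$$
This proves (13). It also gives, for even $t\le t_1-2$,
$$
v[t+2]\ge13v[t],\qquad \max\{\|\theta[t]\|_1,\|\theta[t+1]\|_1\}\le v[t+2]/12. \tag{14}
$$

*Step 2: controlling the other agents.* For $t\ge t_1-2m$, Lemma 2 gives $\rho_j[t]=(1+o(1))\pi_j$. Put $\bar s[t]=\kappa/(t\pi_m)$. Since $s_m<2$ at time $t_1+1$ or $t_1+2$, we have $\bar s[t]\le2+o(1)$ for all $t\ge t_1-2m$. Also $\pi_j\ge2\pi_m$ for $j<m$. For large $m$ and these times, therefore,
$$
s_m\le\tfrac94,\qquad \bar s\ge0.9\,s_m,\qquad s_j\le2\ \ (j<m),\qquad \kappa/t\le8m2^{-m}. \tag{15}
$$

Define
$$
Y(z)=\sum_{j<m}\omega_j|z_j|,\qquad \omega_1=8,\qquad \omega_j=(2-2/m)^j\quad(j\ge2).
$$
We have $\omega_j\ge2^j/4$. So Lemma 2 gives $\omega_{m-1}\pi_m\ge1$ and, at the times considered, $\omega_j\rho_j[t]\ge1$. By (12) and (15),
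$$
Y(\theta[t+1])\le Y(u[t+1])\le\Big(1-\frac2{3m}\Big)Y(\theta[t])+\frac83|\Theta[t]|+\frac43|v[t]|. \tag{16}
$$
The last two terms total at most $4\|\theta[t]\|_1$. Summing from $t_1-2m$ to $t_1-1$, and using (13) and (14), gives
$$
Y(\theta[t_1])\le\Big((2/13)^m+4\cdot\tfrac2{12}\cdot\tfrac{13}{12}\Big)v[t_1]\le v[t_1]. \tag{17}
$$

*Step 3: a slowly decaying quantity.* For $t\ge t_1$, define
$$
V[t]=\Theta[t]-\alpha[t]\,v[t]_+,\qquad \alpha[t]=\min\{\bar s[t],5/6\}.
$$
By (13), $V[t_1]\ge v[t_1]/12$. We prove by induction that
$$
V[t]>0,\qquad |v[t]|\le12V[t],\qquad Y(\theta[t])\le100mV[t]. \tag{18}
$$
The case $t=t_1$ follows from (17).

Assume (18) at time $t$. Write $u=u_m[t+1]$, $s=s_m[t+1]$ and $\alpha=\alpha[t+1]\le\alpha[t]$. Put $\xi=25s(-u)_+$. We first show that
$$
V[t+1]\ge V[t]+\xi-\bar s[t+1]\,|\theta_{m-1}[t]|-\sum_{j<m}s_j[t+1]\,|u_j[t+1]|. \tag{19}
$$
The last sum bounds the change in $\Theta$ caused by the agents $j<m$. For agent $m$ there are two cases.

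- If $u\le0$, it adds $150s|u|$ to $\Theta$, and $v[t+1]_+\le150s|u|$. Its net contribution to $V$ is at least $150(1-\alpha)s|u|\ge\xi$.
- If $u>0$, then $v[t]_+\ge3u-|\theta_{m-1}[t]|$. Its net contribution is at least
$$\big(3\alpha-s-\alpha(1-s)_+\big)u-\alpha|\theta_{m-1}[t]|.$$
The coefficient of $u$ is nonnegative by (15). Indeed, $2\alpha\ge s$ when $s\le1$, and $3\alpha=5/2>s$ when $s>1$.

This proves (19). In both cases,
$$
|v[t+1]|\le\tfrac54|u|+6\xi\le\tfrac5{12}\big(|v[t]|+|\theta_{m-1}[t]|\big)+6\xi. \tag{20}
$$

By (18), $V[t]\le\Theta[t]\le11V[t]$. Hence (16) gives
$$Y(\theta[t+1])\le Y(u[t+1])\le(100m-21)V[t].$$
The subtracted terms in (19) total at most $\frac\kappa{t+1}\big(Y(\theta[t])+Y(u[t+1])\big)$. Therefore
$$
V[t+1]\ge\Big(1-\frac{200m\kappa}{t+1}\Big)V[t]+\xi. \tag{21}
$$
By (15), $200m\kappa/(t+1)\le1600m^22^{-m}$. For large $m$, this gives $V[t+1]>0$ and $Y(\theta[t+1])\le100mV[t+1]$.

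Finally, $|\theta_{m-1}[t]|\le100mV[t]/\omega_{m-1}\le V[t]$. So (20) gives $|v[t+1]|\le6V[t]+6\xi\le12V[t+1]$, completing the induction.

*Step 4: conclusion.* By (12), $\lambda_1[t+1]=\Theta[t]/m\ge V[t]/m$. Relations (14) and (21) now give
$$
\lambda_1[t+1]\ge\frac{13^{t_1/2}}{12m}\Big(\frac{t_1}t\Big)^{400m\kappa}\ge e^{t_1}\Big(\frac{t_1}t\Big)^{400m\kappa}.
$$
This is at least $e^{t_1/2}$ when $\ln(t/t_1)\le t_1/(800m\kappa)$. The last quantity is at least $2^m/(32000m^2)$. ∎

The last proof treats the iterates as polynomials in the curvature, a standard device in lower bounds (see [18]). We combine it with a theorem of Pólya.

**Lemma 3** (Pólya; see [17]). *If $P$ is a monic polynomial of degree $T\ge1$ and $r>0$, then $\{a\in\mathbb R:|P(a)|\le r^T\}$ has Lebesgue measure at most $4r$.*

**Proof of Theorem 4.** Let $Q[t]=\operatorname{diag}(1/\rho_j[t])$, so that $\nabla[t]=aQ[t]u[t]$. By induction, $u[t+1]$ is a polynomial in $a$ of degree at most $t$. Only the term containing $\nabla[t]$ in (6) contributes to its coefficient of $a^t$. Hence the coefficient of $a^T$ in $\sum_ju_j[T+1]$ is
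$$
(-1)^T\,\mathbf 1^\top(\beta[T]S[T]Q[T])\cdots(\beta[1]S[1]Q[1])\,\rho[1].
$$
All these matrices are nonnegative, $S_{ii}[t]\ge1/d_i[t]$, and $\rho_i[1]\ge1/m$. The absolute value of this coefficient is therefore at least
$$\frac1m\prod_{t=1}^T\frac{\beta[t]}{d_i[t]\rho_i[t]}.$$
Apply Lemma 3 with $r=\varepsilon/4$. Since $\max_j|\lambda_j|\ge|\sum_ju_j|/m$, we obtain (7).

On $\mathcal G_m$, take $i=m$ and $T=\lfloor\varepsilon q2^m/(108em)\rfloor$. For $2m\le t\le T$, Lemma 2(c) gives $\rho_m[t]\le9m2^{-m}$, so each corresponding factor in (7) is at least $e$. Each earlier factor is at least $\varepsilon q/(24m^2)$. The logarithm of the right-hand side of (7) is thus at least $T-\mathcal O(m\ln m)$. Inserting $W[0]=I$ shifts these estimates by one round and does not change the conclusion. ∎

## 5. A numerical example

We evaluate Theorems 1 and 2 on a small dispatch problem. The figures come from the theorems, not from simulation.

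Take $m=40$, $B=1$, $f_i(x)=x^2/2$, $X_i=[0,2]$ and $A_i=1$. Half of the agents have demand $b_i=1/2$, and the others have $b_i=3/2$. Start from $\theta_i[0]=0$, and use the parameters of the experiments in [1], namely $\gamma_i=1$ and $q=4$. Then
$$\mu=1,\qquad L=2,\qquad \lambda^*=-\tfrac12,\qquad \zeta=R=\tfrac12.$$

Formula (4) gives $d=11$ and $N\approx1.65\times10^6$, so $T\approx3.3\times10^6$. By Theorem 2(b), there is a sequence of strongly connected graphs, complete after round $T$, on which every multiplier exceeds $10^{350000}$ in absolute value from time $T+2$ until after time $10^{11000}$. Throughout this period, all generators sit at the same end of their range.

With the cap, Theorem 1 keeps every multiplier in $[-1,0]$ at all times.

## 6. Conclusion

The unspecified bound on the iterates dominates the worst-case complexity of the regularized dual gradient algorithm and of gradient-push. With the prescribed stepsizes, both this bound and the convergence time are $\exp(m^{(1+o(1))mB})$. Capping each stepsize by the agent's own weight removes one exponential from the time and all network dependence from the bound.

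The lower bounds do not cover stepsizes tuned to the smallest weight, or schemes that run many mixing rounds per gradient step. One question remains open: whether the convergence time in exact arithmetic can be doubly exponential when the digraph is fixed and the local sets in (1) are also uniformly bounded.
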